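# Prior Information Is Worth at Most One Measurement in Convex Signal Separation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A structured signal and a structured corruption, observed through two Gaussian dictionaries, can be separated by a constrained convex program that knows the norm of one of them, or by a penalized program that does not. We ask how many measurements this prior information saves, and show that it saves at most one. For all norms, all dimensions and every $n$, the penalized program with the best deterministic parameter and $n+1$ measurements succeeds at least as often as the constrained program with $n$ measurements. The inequality has no error term. For $k$ convex regularizers the cost is $k-1$ measurements, which is optimal. The same comparison holds for the noise amplification of any linear functional. These results follow from an inequality for Grassmann angles of sections of convex cones.

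**INDEX TERMS** Convex optimization, corrupted sensing, Grassmann angle, mixed volume, prior information, signal separation.

## I. INTRODUCTION

Suppose that a signal $x^*\in\mathbb R^p$ and a corruption $v^*\in\mathbb R^q$ are observed through
$$y=\Phi x^*+\Psi v^*+e,\qquad \|e\|_2\le\delta, \tag{1}$$
where $[\Phi\ \Psi]$ has $n$ rows and i.i.d. centered Gaussian entries. Li and Chen [1] analyze two ways of separating them. The penalized program is
$$\min\ \|x\|_{\rm sig}+\lambda\|v\|_{\rm cor}\quad\text{s.t.}\quad\|y-\Phi x-\Psi v\|_2\le\delta. \tag{2}$$
The constrained program uses prior information:
$$\min\ \|v\|_{\rm cor}\quad\text{s.t.}\quad\|x\|_{\rm sig}\le\|x^*\|_{\rm sig},\quad\|y-\Phi x-\Psi v\|_2\le\delta. \tag{3}$$
Their guarantee for (2) can require about twice as many measurements as their guarantee for (3).

The two programs have been compared in related models. McCoy and Tropp [2] showed that if the constrained program succeeds, then the truth solves the penalized program for some $\lambda$. That $\lambda$ depends on the random matrix. For $\Psi=I$, Foygel and Mackey [3] gave guarantees with deterministic $\lambda$, and Sun, Cui and Liu [4] showed that a suitable $\lambda$ matches the phase transition of the constrained program.

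When $\Psi=I$, adding a measurement changes the space in which the corruption lives. In model (1), one can add a measurement and keep $(x^*,v^*)$ fixed. This allows an exact question: how many extra measurements does (2) need to reach the *success probability* of (3)? We prove that one is always enough.

Section II fixes notation. Section III states the results and compares them with earlier work. Section IV works out a small case, Section V contains the proofs, and Section VI concludes.

## II. PRELIMINARIES

### A. NOTATIONS

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, and $\Pi_K$ for the metric projection onto a closed convex set $K$. The convex cone generated by a set $S$ is $\operatorname{cone}S$. A closed convex cone $C$ has polar $C^\circ$ and dual $C^*=-C^\circ$. It is *pointed* if it contains no line, and *proper* if it also has nonempty interior.

The matrix $A_j$ has $j$ rows and i.i.d. $N(0,1)$ entries. The *Grassmann angles* [5] of $C\subset\mathbb R^d$ are
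$$\gamma_j(C)=\mathbb P\{C\cap\ker A_j\ne\{0\}\},\qquad \ker A_0=\mathbb R^d .$$
They do not depend on the ambient space.

For a polyhedral cone $F$, let $P_F$ be the orthogonal projector onto its span, and let $\varphi_F$ be the standard Gaussian measure on that span. Put
$$\beta(F)=\varphi_F(F),\qquad m(F)=\int_Fx\,d\varphi_F .$$
A face $F$ of a polyhedral cone $C$ has conjugate face $F^\diamond=C^\circ\cap F^\perp$. The conic intrinsic volumes of $C$ are $\nu_i=\sum_{\dim F=i}\beta(F)\beta(F^\diamond)$.

We use two classical identities [5], [6, Sec. 5]. If $C$ is a closed convex cone that is not a subspace and $0\le j\le d$, then
$$\gamma_j(C)+\gamma_{d-j}(C^\circ)=1,\qquad \gamma_j(C)=2(\nu_{j+1}+\nu_{j+3}+\cdots). \tag{4}$$
The second is needed only for polyhedral cones.

### B. PROBLEM FORMULATION

Let $k\ge2$, let $f_1,\dots,f_k:\mathbb R^d\to\mathbb R$ be convex, and fix $z^*\in\mathbb R^d$. For $\lambda$ in the probability simplex $\Delta\subset\mathbb R^k$, put $f_\lambda=\sum_i\lambda_if_i$.

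- *Constrained recovery succeeds* if $z^*$ is the only $z$ with $A_nz=A_nz^*$ and $f_i(z)\le f_i(z^*)$ for all $i$. Its probability is $\sigma_{\rm con}(n)$.
- *Penalized recovery succeeds* if $z^*$ is the unique minimizer of $f_\lambda$ subject to $A_nz=A_nz^*$. Its probability is $\sigma_\lambda(n)$.

We also allow an optional constraint $f_0(z)\le f_0(z^*)$, with $f_0$ finite and convex, imposed in both programs. Throughout we assume *Slater's condition*: some $z$ satisfies $f_i(z)<f_i(z^*)$ for all the functions present.

For $\delta=0$, programs (2) and (3) are the case $z=(x,v)$, $f_1=\|x\|_{\rm sig}$, $f_2=\|v\|_{\rm cor}$. Slater's condition holds with $z=0$ whenever $x^*,v^*\neq0$. In this case we identify $(\lambda_1,\lambda_2)$ with the parameter $\lambda_2/\lambda_1\in[0,\infty]$.

## III. MAIN RESULTS

### A. EXACT RECOVERY WITH AND WITHOUT PRIOR INFORMATION

**Theorem 1:** Let $\delta=0$ and $x^*,v^*\ne0$. For any two norms and every $n\geq1$, the success probabilities of (2) and (3) satisfy
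$$\sup_{\lambda>0}\sigma_\lambda(n)\ \le\ \sigma_{\rm con}(n)\ \le\ \sup_{\lambda>0}\sigma_\lambda(n+1).$$

Theorem 1 comes from the following general statement.

**Theorem 2:** For every $n\ge1$ there is a deterministic $\lambda\in\Delta$ such that
$$\sigma_\lambda(n+k-1)\ge\sigma_{\rm con}(n).$$
Suppose in addition that $f_0$ is absent and that an orthogonal map of finite order sends $\partial f_i(z^*)$ onto $\partial f_{i+1}(z^*)$ for all $i$ modulo $k$. Then equal weights work for every $n$.

**Remark 1:** The number $k-1$ cannot be reduced. Let the $f_i$ be the Euclidean norms of $k$ disjoint blocks, on each of which $z^*$ is nonzero. Lemma 2 below gives $\sigma_{\rm con}(d-k+1)=2^{1-k}$, whereas $\sigma_\lambda(d-1)=0$ for every $\lambda$.

**Remark 2:** The weight depends on $n$ and on the subdifferentials, but not on the matrix. For two $\ell_1$ norms it depends only on the dimensions and sparsity levels. Outside the symmetric case, the proof gives no formula for it.

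### B. STABLE RECOVERY

Let $f_0$ be absent, and define the closed tangent cones
$$T_{\rm con}=\{h:f_i'(z^*;h)\le0\ \text{for all }i\},\qquad T_\lambda=\{h:f_\lambda'(z^*;h)\le0\}.$$
For a fixed $\ell\in\mathbb R^d$ and either cone $T_\bullet$, let
$$\kappa_\bullet(n)=\sup\{\langle\ell,h\rangle:h\in T_\bullet,\ \|A_nh\|\le1\}.$$
With measurement matrix $A_n$ and noise level $\delta>0$, every solution $\hat z$ of the corresponding program obeys $\langle\ell,\hat z-z^*\rangle\le2\delta\kappa_\bullet(n)$. This holds even for adversarial noise.

**Theorem 3:** For every $\ell$, $n$ and $K>0$ there is a deterministic $\lambda\in\Delta$ such that
$$\mathbb P\{\kappa_\lambda(n+k-1)\le K\}\ \ge\ \mathbb P\{\kappa_{\rm con}(n)\le K\}.$$

### C. COMPARISON WITH RELATED LITERATURE

The earlier comparisons for deterministic $\lambda$ that we know concern the *location* of the phase transition. Besides [4], one can compare the two statistical dimensions through the Gaussian distance to a scaled subdifferential. The error of that approximation is bounded in [3, Prop. 1] under a decomposability assumption, and in [6, Thm. 4.3] and [7] by quantities that depend on the signal.

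Passing from such a comparison to probabilities by concentration costs the width of the transition. At failure probability $\eta$, this is of order $\sqrt{n\log(1/\eta)}$ measurements, even if the two statistical dimensions coincide. Theorem 1 replaces this loss by one measurement, at every confidence level and with no assumption on the norms.

For a vector with several simultaneous structures, an optimally weighted maximum of norms performs at least as well as any weighted sum [8], [9, Prop. 3]. That maximum is our constrained program. Theorem 2 supplies the converse: its advantage is at most $k-1$ measurements. For sparse and low-rank matrices it is at most one.

### D. PROOF OUTLINE

Both success probabilities are Grassmann angles of normal cones. After a lifting, the penalized cones are linear sections of the constrained cone. The main step is therefore geometric.

**Theorem 4:** Let $C\ne\{0\}$ be a pointed closed convex cone in $\mathbb R^d$, and let $1\le r\le j\le d-1$.

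(i) Every subspace $E$ of dimension $r+1$ contains a subspace $V$ of dimension $r$ such that
$$\gamma_{j-r}(C\cap V^\perp)\ge\gamma_j(C). \tag{5}$$

(ii) Let $V$ have dimension $r$. If an orthogonal map $U$ of finite order preserves $C$ and $V$ and fixes no nonzero vector of $V$, then (5) holds for this $V$.

For a uniformly random $V\subset\mathbb R^d$, the left side of (5) has mean $\gamma_j(C)$. So part (i) says that each of these small families of sections contains one that is at least average. When $j=d-1$ it concerns volumes, in the spirit of the waist inequalities of Gromov [10] and Klartag [11].

To prove it, we stretch $C$ along $V$. Infinite stretching leads to $(C\cap V^\perp)+V$. We show that the derivative of $\gamma_j$ under linear maps is given by a symmetric matrix with at most one unfavorable eigendirection, and that this direction lies in the interior of the dual cone. We then undo the stretching while moving $V$ by a gradient flow. A topological argument provides a trajectory that avoids the unfavorable direction.

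### E. SOME EXAMPLES

**Corollary 1:** Let $p=q$, and let $x^*$ and $v^*$ each have exactly $s\geq1$ nonzero entries. Minimizing $\|x\|_1+\|v\|_1$ with $n+1$ measurements succeeds at least as often as (3) with $\ell_1$ norms and $n$ measurements.

*Proof:* Let the signed permutation $J$ send $\operatorname{sign}x^*$ to $\operatorname{sign}v^*$. Apply Theorem 2 with the involution $(a,b)\mapsto(J^Tb,Ja)$. □

In [1, Sec. III-C], two upper bounds on the thresholds are observed to agree in this case. Corollary 1 compares the programs themselves.

**Corollary 2:** Let $x^*$ and $v^*$ be positive multiples of sign vectors, and use two $\ell_\infty$ norms. With $d=p+q$,
$$2^{1-d}\sum_{i=0}^{n-2}\binom{d-1}{i}\le\sup_{\lambda>0}\sigma_\lambda(n)\le2^{1-d}\sum_{i=0}^{n-1}\binom{d-1}{i}.$$

*Proof:* The constrained normal cone is an orthant. By Lemma 2 and Wendel's formula [12], the right side equals $\sigma_{\rm con}(n)$. Apply Theorem 1. □

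## IV. NUMERICAL ILLUSTRATION

The case $p=q=2$, $\lambda=1$ of Corollary 2 can be evaluated without simulation. The penalized normal cone is the cone over a spherical square with sides $\pi/3$ and angles $\arccos(-1/3)$. Its Grassmann angles $\gamma_1$ and $\gamma_2$ are the perimeter and the area of this square, divided by $2\pi$.

| $n$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\sigma_1(n)$ | $0$ | $\frac2\pi\arccos(-\frac13)-1\approx0.216$ | $2/3$ | $1$ |
| $\sigma_{\rm con}(n)$ | $1/8$ | $1/2$ | $7/8$ | $1$ |

The two rows interlace, as Theorem 2 predicts.

## V. SUPPORTING LEMMATA AND PROOFS OF MAIN RESULTS

**Lemma 1:** Let $C_l$ and $C$ be closed cones. If every subsequential limit of points $x_l\in C_l$ lies in $C$, then $\limsup_l\gamma_j(C_l)\le\gamma_j(C)$.

*Proof:* A subspace that contains unit vectors of infinitely many $C_l$ contains a unit vector of $C$. Apply the reverse Fatou lemma. □

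**Lemma 2:** Let $\mathcal F$ be a finite family of convex functions satisfying Slater's condition, and let $N=\operatorname{cone}\bigcup_{f\in\mathcal F}\partial f(z^*)$. For $n\le d$, the following events agree almost surely and have probability $\gamma_{d-n}(N)$:

(a) $\ker A_n\cap N^\circ=\{0\}$;

(b) $z^*$ is the only $z$ with $A_nz=A_nz^*$ and $f(z)\le f(z^*)$ for all $f\in\mathcal F$;

(c) $\ker A_n\cap\operatorname{int}N^\circ=\emptyset$.

*Proof:* By Slater's condition, the compact convex hull of the subdifferentials omits $0$. Hence $N$ is closed, pointed and nonzero. The cone of common non-ascent directions lies between $\operatorname{int}N^\circ$ and $N^\circ$, so (a) implies (b) and (b) implies (c).

By separation, (c) implies that the row space of $A_n$ meets $N\setminus\{0\}$. This has probability $\gamma_{d-n}(N)$. By (4), event (a) has the same probability. □

Both notions of success in Section II are instances of (b).

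In Lemmas 3–6, $C\subset\mathbb R^d$ is a proper polyhedral cone. Define
$$H_j=H_j(C)=-\sum_{\dim F=j}m(F)\,m(F^\diamond)^T,$$
where the sum runs over faces of $C$. This matrix vanishes unless $1\le j\le d-1$. The next lemma is a variation formula of Schläfli type.

**Lemma 3:** Put $D(F)=\int_F(P_F-xx^T)\,d\varphi_F$. Then
$$H_j=-\sum_{\dim F=j+1}\beta(F^\diamond)D(F), \tag{6}$$
so $H_j$ is symmetric. Both $\gamma_j(MC)$ and $H_j(MC)$ are smooth in the invertible matrix $M$, and
$$\frac d{dt}\gamma_j\big((I+tX)C\big)\Big|_{t=0}=-2\operatorname{tr}(XH_j). \tag{7}$$

*Proof:* For a facet $F'$ of $F$, let $u_{F',F}$ be the inner unit normal within the span of $F$. The divergence theorem gives
$$m(F)=\frac1{\sqrt{2\pi}}\sum_{F'}\beta(F')\,u_{F',F},\qquad D(F)=-\frac1{\sqrt{2\pi}}\sum_{F'}m(F')\,u_{F',F}^T .$$
Now $F'$ is a facet of $F$ exactly when $F^\diamond$ is a facet of $F'^\diamond$, and the inner normal for the latter pair is $-u_{F',F}$. Insert the formula for $D(F)$ into the right side of (6) and sum over $F$ first. The formula for $m(F'^\diamond)$ then proves (6). Applying (6) to $C^\circ$ gives
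$$H_{i+1}=-\sum_{\dim F=i}\beta(F)D(F^\diamond).$$

The faces of $MC$ are the cones $MF$, with conjugates $M^{-T}F^\diamond$. If the columns of $O$ form an orthonormal basis of the span of $F$, then
$$\beta(MF)=(2\pi)^{-\dim F/2}\det(O^TM^TMO)^{1/2}\int_Fe^{-\|Mx\|^2/2}dx .$$
The same formula with a factor $Mx$ in the integrand gives $m(MF)$. This proves smoothness.

The derivative of $\beta(MF)$ at $I$ in direction $X$ is $\operatorname{tr}(XD(F))$. Hence the derivative of $\nu_i$ is $\operatorname{tr}(X(H_{i+1}-H_{i-1}))$. The sum in (4) telescopes to (7). □

The next lemma is a Poincaré inequality on a skeleton of $C$. Deriving such inequalities from Brunn–Minkowski concavity is a classical idea; see [13]. The computation of mixed volumes by gradient maps follows [14].

**Lemma 4:** Let $2\le i\le d$. Let $\omega$ be the image under $x\mapsto x/\|x\|$ of the probability measure $\nu_i^{-1}\sum_{\dim F=i}\beta(F^\diamond)\varphi_F|_F$. If $f$ is smooth on the unit sphere and $\int f\,d\omega=0$, then
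$$(i-1)\int f^2d\omega\le\int\|\nabla f\|^2d\omega ,$$
where $\nabla$ is the spherical gradient.

*Proof:* Let $K'=C^\circ\cap B$, and let $b$ be the volume of the unit ball of $\mathbb R^{d-i}$. For a convex body $K$, let $W(K)$ be the coefficient of $t^{d-i}$ in the polynomial $\operatorname{vol}(K+tK')$. It is a positive multiple of the mixed volume of $i$ copies of $K$ and $d-i$ copies of $K'$. It is therefore monotone in $K$. By the general Brunn–Minkowski theorem [15, Thm. 7.4.5], $W^{1/i}$ is concave under Minkowski combinations.

For a convex body $L$ with $0$ in its interior, put
$$\mu(L)=b\sum_{\dim F=i}\beta(F^\diamond)\operatorname{vol}_i(L\cap F).$$
We claim that
$$W(L\cap C)\ge\mu(L),\qquad W(B\cap C)=\mu(B). \tag{8}$$

Let $K=L\cap C$ and $t>0$. The map $\Pi_K$ is the gradient of $u\mapsto\max_{x\in K}(\langle u,x\rangle-\|x\|^2/2)$. Thus the Lipschitz map $\Pi_K+t\Pi_{K'}$ is the gradient of a convex function that differs from the support function of $K+tK'$ by a bounded amount. Its image lies in $K+tK'$ and contains the interior of that body. Its fibers are the subdifferentials of the conjugate function, so almost all of them are single points. The area formula gives
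$$\operatorname{vol}(K+tK')=\int_{\mathbb R^d}\det\big(\Pi_K'(u)+t\,\Pi_{K'}'(u)\big)\,du .$$
Both Jacobian matrices are positive semidefinite almost everywhere. The integrand is therefore a polynomial in $t$ with nonnegative coefficients.

By Moreau's decomposition, the open sets
$$(\operatorname{relint}F\cap\operatorname{int}L)+(\operatorname{relint}F^\diamond\cap\operatorname{int}B),\qquad\dim F=i,$$
are disjoint. Their total volume is $\mu(L)$. On each of them $\Pi_K=P_F$ and $\Pi_{K'}=I-P_F$, so the integrand is $t^{d-i}$. This proves the inequality in (8).

If $u\in(B\cap C)+tK'$, then $\|\Pi_Cu\|=\operatorname{dist}(u,C^\circ)\le1$, and likewise $\|\Pi_{C^\circ}u\|\le t$. Hence $(B\cap C)+tK'$ is the union of the sets $(F\cap B)+t(F^\diamond\cap B)$ over all faces. This is the decomposition behind the conic Steiner formula [16], and it proves the equality in (8).

For small $\varepsilon>0$, define
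$$L_\pm=\{x:\langle x,u\rangle\le1\pm\varepsilon f(u)\text{ for all unit }u\}.$$
Then $\frac12(L_+\cap C)+\frac12(L_-\cap C)\subset B\cap C$. Concavity, monotonicity and (8) give
$$\min\{\mu(L_+),\mu(L_-)\}\le\mu(B). \tag{9}$$

The radial function $\rho_\pm(\theta)$ of $L_\pm$ is the infimum of $(1\pm\varepsilon f(u))/\cos\phi$ over unit vectors $u$ at angle $\phi<\pi/2$ from $\theta$. By Taylor's theorem, this quotient is at least
$$1\pm\varepsilon f(\theta)-\varepsilon\phi\|\nabla f(\theta)\|+\big(\tfrac12-O(\varepsilon)\big)\phi^2 .$$
Minimizing over $\phi$ gives $\rho_\pm\ge1\pm\varepsilon f-\frac{\varepsilon^2}2\|\nabla f\|^2-O(\varepsilon^3)$, uniformly on the sphere. Since $\int f\,d\omega=0$,
$$\frac{\mu(L_\pm)}{\mu(B)}=\int\rho_\pm^i\,d\omega\ge1+\frac{i\varepsilon^2}2\int\big((i-1)f^2-\|\nabla f\|^2\big)d\omega-O(\varepsilon^3).$$
By (9), the last integral is at most zero. □

**Lemma 5:** Let $1\le j\le d-1$. Then $H_jC^*\subset C^*$, and every eigenvector of $H_j$ with a positive eigenvalue lies in $\pm\operatorname{int}C^*$.

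*Proof:* By symmetry of $H_j$,
$$H_jc=\sum_{\dim F=j}\langle m(F),c\rangle\,\big(-m(F^\diamond)\big), \tag{10}$$
which lies in $C^*$ whenever $c\in C^*$.

Let $i=j+1$, and let $c$ satisfy $\int\langle c,\theta\rangle\,d\omega=0$. For each $i$-dimensional face $F$, take a smooth function $\chi_F$ on the sphere, with values in $[0,1]$, that vanishes near every other $i$-dimensional face. Put
$$f(\theta)=\langle c,\theta\rangle-\sum_F\chi_F(\theta)\,\langle c,(I-P_F)\theta\rangle .$$
At unit vectors $\theta\in F$ we have $f(\theta)=\langle c,\theta\rangle$ and
$$\|\nabla f\|^2=\|P_Fc\|^2-\langle c,\theta\rangle^2+(1-\chi_F)^2\|(I-P_F)c\|^2 .$$
Apply Lemma 4 and let $\chi_F\to1$ on the relative interior of $F$. The squared Gaussian radius in dimension $i$ has mean $i$, so (6) gives
$$c^TH_jc=\nu_i\int\big(i\langle c,\theta\rangle^2-\|P_Fc\|^2\big)d\omega\le0,$$
where $F$ denotes the face containing $\theta$. Thus $H_j$ has at most one positive eigenvalue, counted with multiplicity.

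Suppose that it has one. A matrix preserving a proper cone has its spectral radius as an eigenvalue, with an eigenvector in the cone [17, Ch. 1]. So the positive eigenspace is spanned by some $c\in C^*$.

If $c\notin\operatorname{int}C^*$, then $\langle x,c\rangle=0$ for a generator $x$ of an extreme ray of $C$. Another such generator $x'$ has $\langle x',c\rangle>0$. Choose a facet containing $x'$ but not $x$, and a $j$-dimensional face $F$ of that facet containing $x'$. The vectors $m(F)$ and $m(F^\diamond)$ lie in the relative interiors of their cones, so $\langle m(F),c\rangle>0$ and $\langle-m(F^\diamond),x\rangle>0$.

Pair (10) with $x$. All terms are nonnegative and one is positive, so $\langle x,H_jc\rangle>0$. This contradicts $\langle x,c\rangle=0$. □

**Lemma 6:** Let $r,j,E$ be as in Theorem 4, and let $S>0$. There is an orthogonal projector $P$ of rank $r$, with range in $E$, such that $\gamma_j(e^{SP}C)\ge\gamma_j(C)$. In the setting of Theorem 4(ii), this inequality holds for the projector onto $V$.

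*Proof:* Call an orthogonal projector of rank $r$ *good* if its range misses $\operatorname{int}C^*$. The good projectors form a compact set. Write
$$Q=I-P,\qquad M=e^{sP}=I+(e^s-1)P,\qquad H=H_j(MC).$$
Note that $(MC)^*=M^{-1}C^*$.

Fix $0<\varepsilon<S$ and $\Lambda>0$. For $0\le t\le S-\varepsilon$, put $s=S-t$ and solve
$$\dot P=\Lambda(QHP+PHQ). \tag{11}$$
This is a smooth flow on the compact manifold of orthogonal projectors of rank $r$.

*Step 1: the angle almost decreases at good projectors.* We have $\dot MM^{-1}=-P+(e^s-1)\dot PM^{-1}$. By (7),
$$\frac d{dt}\gamma_j(MC)=2\operatorname{tr}(PH)-4\Lambda\sinh(s)\,\|QHP\|_{\rm F}^2 . \tag{12}$$
Suppose that $P$ is good and $QHP=0$. Then the range of $P$ is spanned by eigenvectors of $H$. This range is invariant under $M$, so it misses $\operatorname{int}(MC)^*$. Lemma 5 gives $\operatorname{tr}(PH)\le0$.

Hence $\|QHP\|_{\rm F}$ is bounded away from zero on the compact set where $s\in[\varepsilon,S]$, $P$ is good and $2\operatorname{tr}(PH)\ge\varepsilon/S$. We may therefore fix $\Lambda$ so large that (12) is at most $\varepsilon/S$ at every good projector.

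*Step 2: a trajectory that ends good is good throughout.* Along a trajectory, consider the linear equation
$$\dot c=\Lambda e^sMHM^{-1}c. \tag{13}$$
Direct differentiation gives
$$\frac d{dt}(Qc)=\Lambda(e^sQH-PH)\,Qc .$$
So the solutions of (13) transport the range of $P$.

By Lemma 5, the coefficient matrix in (13) preserves $C^*$. Picard iteration then shows that $c(t_0)\in C^*$ implies $c(t)\in c(t_0)+C^*$ for $t\ge t_0$. Once the range meets $\operatorname{int}C^*$, it does so at all later times.

*Step 3: some trajectory ends good.* For a unit vector $a\in E$, start (11) from the projector onto $V_a=E\cap a^\perp$. Let $R_a$ be the solution operator of (13) over the whole time interval. It is continuous and even in $a$, and the final range is $R_aV_a$.

Suppose that no final projector is good. Then every convex set
$$\{c\in V_a:R_ac\in\operatorname{int}C^*\}$$
is nonempty and omits $0$. If $c_0$ belongs to this set at $a_0$, then $c_0-\langle c_0,a\rangle a$ belongs to it for $a$ near $a_0$. A partition of unity gives a continuous selection $c(a)$. Replacing it by $c(a)+c(-a)$ makes it even.

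After normalization we obtain an even map of the $r$-sphere to itself with $c(a)\perp a$. Orthogonality makes this map homotopic to the identity. But an even map factors through projective space, so it has degree zero modulo two. This is a contradiction.

In the setting of Theorem 4(ii), start instead from the projector onto $V$. By uniqueness of solutions, $U$ commutes with $P(t)$, and hence with the solution operator $R$ of (13). If $c\in V$ and $Rc\in\operatorname{int}C^*$, averaging over the powers of $U$ gives $0\in\operatorname{int}C^*$, which is false. So this trajectory ends good.

*Step 4: conclusion.* Along the chosen trajectory, Steps 1 and 2 give
$$\gamma_j(e^{SP(0)}C)\ge\min_P\gamma_j(e^{\varepsilon P}C)-\varepsilon .$$
Let $\varepsilon\to0$ and use continuity and compactness. □

**Proof of Theorem 4:** First let $C$ be proper and polyhedral. Take projectors $P_S$ from Lemma 6 and a sequence $S\to\infty$ along which $P_S\to P$. Let $V$ be the range of $P$.

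If $x_S\in C$ and $w_S=e^{SP_S}x_S\to w$, then
$$x_S=(I-P_S)w_S+e^{-S}P_Sw_S\longrightarrow(I-P)w .$$
Thus $w\in(C\cap V^\perp)+V$. Lemmas 1 and 6 give
$$\gamma_j(C)\le\gamma_j\big((C\cap V^\perp)+V\big)=\gamma_{j-r}(C\cap V^\perp).$$
For the equality, note that $A_j|_V$ is almost surely injective and is independent of $A_j|_{V^\perp}$. Projecting out $A_jV$ leaves $j-r$ independent Gaussian rows.

For general $C$, take a dense sequence $c_1,c_2,\ldots$ in $\operatorname{int}C^*$, and put
$$C_l=\{x:\langle c_i,x\rangle\ge0\text{ for }i\le l\}.$$
In case (ii), include the whole $U$-orbit of each $c_i$. These cones decrease to $C$ and are proper for large $l$. We obtain subspaces $V_l$ with
$$\gamma_{j-r}(C_l\cap V_l^\perp)\ge\gamma_j(C_l)\ge\gamma_j(C).$$
Pass to a convergent subsequence of the $V_l$ and apply Lemma 1. □

**Proof of Theorem 2:** If $n+k-1\ge d$, then $\sigma_\lambda(n+k-1)=1$. So assume $j=d-n\ge k$.

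Put $S_i=\partial f_i(z^*)$, with $S_0=\emptyset$ if $f_0$ is absent, and $S_\lambda=\sum_{i\ge1}\lambda_iS_i=\partial f_\lambda(z^*)$. Let
$$N=\operatorname{cone}(S_0\cup\dots\cup S_k),\qquad N_\lambda=\operatorname{cone}(S_0\cup S_\lambda).$$
By Lemma 2, we must find $\lambda$ with $\gamma_{j-k+1}(N_\lambda)\ge\gamma_j(N)$.

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. For $\varepsilon>0$, define the pointed closed cone
$$C_\varepsilon=\operatorname{cone}\Big((S_0\times\{0\})\cup\bigcup_{i\ge1}(S_i\times\{\varepsilon e_i\})\Big)\subset\mathbb R^d\times\mathbb R^k .$$
As $\varepsilon\to0$, limits of points of $C_\varepsilon^\circ$ lie in $(N\times\{0\})^\circ$. Lemma 1 and (4) give
$$\liminf_{\varepsilon\to0}\gamma_j(C_\varepsilon)\ge\gamma_j(N).$$

Apply Theorem 4(i) with $r=k-1$ and $E=\{0\}\times\mathbb R^k$. The subspace $V^\perp$ is the product of $\mathbb R^d$ with a line. Hence, for some $\lambda(\varepsilon)\in\Delta$, the section $C_\varepsilon\cap V^\perp$ is contained in
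$$C_\varepsilon'=\operatorname{cone}\big((S_0\times\{0\})\cup(S_{\lambda(\varepsilon)}\times\{\varepsilon\lambda(\varepsilon)\})\big).$$
Therefore $\gamma_{j-k+1}(C_\varepsilon')\ge\gamma_j(C_\varepsilon)$.

Choose $\varepsilon\to0$ along a sequence with $\lambda(\varepsilon)\to\lambda$. The convex hull of all the $S_i$ is compact and omits $0$, so limits of points of $C_\varepsilon'$ lie in $N_\lambda\times\{0\}$. Lemma 1 gives the required inequality.

In the symmetric case, extend the given orthogonal map by the cyclic shift of $\mathbb R^k$. Apply Theorem 4(ii) with $V=\{0\}\times(1,\dots,1)^\perp$. Then every $\lambda(\varepsilon)$ is the vector of equal weights. □

**Proof of Theorem 1:** Penalized success implies constrained success, which gives the first inequality. For the second we may assume $n+1\le d$. Theorem 2 provides a suitable weight in the closed simplex. By Lemma 2, $\sigma_\lambda(n+1)=1-\gamma_{n+1}(T_\lambda)$, and by Lemma 1 this is lower semicontinuous in $\lambda$. The supremum over positive weights is therefore at least the value at any point of $\Delta$. □

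**Proof of Theorem 3:** If $\ell\in T_{\rm con}^\circ=\bigcup_\lambda T_\lambda^\circ$, then $\kappa_\lambda=0$ for some $\lambda$ and we are done. Otherwise, some $h_0\in\operatorname{int}T_{\rm con}$ has $\langle\ell,h_0\rangle>0$.

For $l\ge n+k$, put $K_l=K(1+l^{-1/4})$. Apply Theorem 2 at the origin of $\mathbb R^d\times\mathbb R^l$, with the functions $(h,w)\mapsto f_i'(z^*;h)$ and
$$f_0(h,w)=K_l\sqrt l\,\|w\|-\langle\ell,h\rangle .$$
Slater's condition holds at $(h_0,0)$. We obtain weights $\lambda^{(l)}$, and pass to a subsequence converging to some $\lambda$.

Write the measurement matrix as $[A\ \Xi_l]$, where $\Xi_l$ consists of the first $l$ columns of an infinite Gaussian array. Put $Z_l=(\Xi_l\Xi_l^T/l)^{-1/2}$. The shortest solution $w$ of $Ah+\Xi_lw=0$ has $\sqrt l\,\|w\|=\|Z_lAh\|$. By Lemma 2(c), success of either program is almost surely the event that
$$\langle\ell,h\rangle\le K_l\|Z_lAh\|\quad\text{for all }h\in\operatorname{int}T_\bullet . \tag{14}$$

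By the law of the iterated logarithm, $\|Z_l-I\|=o(l^{-1/4})$ almost surely. So if $\kappa_{\rm con}(n)\le K$, then (14) holds for $T_{\rm con}$ and all large $l$.

Conversely, each $h\in\operatorname{int}T_\lambda$ lies in $\operatorname{int}T_{\lambda^{(l)}}$ for all large $l$ in the subsequence. If (14) holds for $T_{\lambda^{(l)}}$ infinitely often, with $n+k-1$ rows, then $\kappa_\lambda(n+k-1)\le K$. Fatou's lemma and its reverse form complete the proof. □

## VI. CONCLUSION AND FUTURE WORK

With two Gaussian dictionaries, the success probabilities of the constrained program and the best tuned penalized program interlace. With $k$ regularizers, knowing their exact values saves at most $k-1$ measurements, and this bound is sharp.

Three questions remain open. We do not know whether a single weight can serve all $n$ in the absence of symmetry. We have no closed formula for the weight. Finally, Theorem 3 treats one linear functional at a time, and we have not proved the corresponding statement for the Euclidean error.
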